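# The tolerance threshold of statistical guarded logics is the central binomial coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add probabilistic conditionals, counting guarded tuples of length at most $w$, to the guarded and guarded negation fragments over finite relational structures without constants. We ask whether an algorithm can tell consistent ontologies from those that remain inconsistent after all odds are relaxed by a factor $\lambda$. For every $w\ge 2$ this is possible if $\lambda>\binom{w}{\lfloor w/2\rfloor}$ and impossible if $1\le\lambda<\binom{w}{\lfloor w/2\rfloor}$. The negative part needs only one conditional (which uses equality), one non-emptiness assertion, disjointness constraints and non-recursive linear existential rules. The algorithm rests on Sperner's theorem, and the lower bound on the undecidability theorem that refuted the Aldous–Lyons conjecture.

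## 1 Introduction

Statistical ontologies combine logical axioms with statements about proportions. Peñaloza and Potyka [PP17] introduced such statements, called probabilistic conditionals, for the description logics $\mathcal{EL}$ and $\mathcal{ALC}$. Bednarczyk [Bed21] showed that Statistical $\mathcal{EL}$ is ExpTime-complete. Among other directions, he proposed studying conditionals for the guarded fragment, the guarded negation fragment, existential rules and query answering. These formalisms speak about tuples, so it is natural for their conditionals to count tuples.

Decidability is known for several logics that count elements or neighbours over binary signatures [BE17, BBR20, BLPT26]. In contrast, the guarded fragment becomes undecidable with percentage quantifiers [BOPT21]. It is also undecidable with functional relations [Grä99], and exact comparisons of sizes can force a relation to be functional. These arguments need proportions to hold exactly, whereas statistical knowledge is usually approximate [BGHK96]. They do not tell us how accurately an algorithm can reason about proportions.

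We determine this accuracy for constant-free ontologies whose conditionals count guarded tuples of length at most $w\ge2$. If errors in odds by a factor $\lambda$ are tolerated, then consistency is decidable for $\lambda>\binom{w}{\lfloor w/2\rfloor}$ and undecidable for $\lambda<\binom{w}{\lfloor w/2\rfloor}$. Thus the threshold is $2$ for pairs, $3$ for triples and $6$ for quadruples. It is the same for the guarded fragment, for guarded negation, and for non-recursive linear rules with disjointness constraints and a non-emptiness assertion. It also governs query entailment and the computation of tight upper bounds on proportions. The case where $\lambda$ equals the threshold is left open.

Our lower bound starts from the theorem of Bowen, Chapman and Vidick [BCV25] on non-local games, which was used in [BCLV24] to show that the values of certain tests on permutations cannot be approximated. The main difficulty is that with a large tolerance the relations of a model need not resemble permutations. We extract a strategy from an arbitrarily small well-behaved part of the model. For this we adapt the analytic approach to parallel repetition of Dinur, Steurer and Vidick [DS14, DSV15], and a spectral argument of Connes [Con76] that Vidick [Vid22] applied to games. We prove the versions that we need.

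## 2 Preliminaries

Signatures are relational, with positive arities and, unless stated otherwise, without constants. Interpretations have finite non-empty domains. We write $[n]=\{1,\dots,n\}$, and $\mathbb E$ denotes an average, uniform by default. For matrices we use $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$ and the associated norm $\|X\|$. The inner product of two positive semidefinite (psd) matrices is non-negative.

### 2.1 Guarded logics

The *guarded negation fragment* GNFO [BCS15] is given by the grammar
$$\varphi::=R(\bar x)\mid x=y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid G\wedge\neg\varphi,$$
where $G$ is an atom, possibly an equality, containing all free variables of the negated formula. In the *guarded fragment* GF [ANB98] negation is free, and quantifiers are guarded by atoms instead. Sentences of GF translate into GNFO, and so do formulas of GF conjoined with a guard for their free variables.

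**Proposition 2.1** ([BCS15]; see [BBC18, Theorem 2.2]). *Finite satisfiability for GNFO is decidable, even when constants are allowed.*

A *linear rule* is a sentence $\forall\bar x\,(P(\bar x)\to\exists\bar y\,\theta)$, where $\theta$ is a conjunction of relational atoms. A set of rules is *non-recursive* if the predicates can be ordered so that in every rule $P$ precedes the predicates of $\theta$. A *disjointness constraint* has the form $\forall\bar x\,(P(\bar x)\to\neg P'(\bar x))$. Both kinds of sentences are expressible in GNFO.

### 2.2 Statistical ontologies

A *conditional of width $w$* has the form $(\psi\mid\chi)[k,l]$. Here $0\le k\le l\le1$ are rational, $\psi$ and $\chi$ are GNFO formulas with free variables among $x_1,\dots,x_w$, and $\chi$ has an atomic conjunct containing all these variables. For example, $(x_1=x_2\mid \mathsf{cites}(x_1,x_2))[0.05,0.1]$ bounds the proportion of self-citations.

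In a given interpretation, let $n^+$ and $n^-$ be the numbers of tuples satisfying $\chi\wedge\psi$ and $\chi\wedge\neg\psi$. The conditional holds *with tolerance* $\lambda\ge1$ if
$$k\,n^-\le\lambda(1-k)\,n^+\qquad\text{and}\qquad(1-l)\,n^+\le\lambda\, l\,n^-.\tag{1}$$
For $\lambda=1$ this is the semantics of [PP17]: either $\chi$ is empty, or the *proportion* $n^+/(n^++n^-)$ lies in $[k,l]$. In general the odds $n^+/n^-$ may leave their interval by a factor $\lambda$. Adding $kn^+$ to both sides of the first inequality gives the following.

**Fact 2.2.** *If the conditional holds with tolerance $\lambda$ and $\chi$ is non-empty, then its proportion is at least $k/\lambda$.*

A *statistical ontology of width $w$* consists of a GNFO sentence and finitely many conditionals of width between $1$ and $w$. The sentence may use any arities. A *$\lambda$-model* satisfies the sentence, and satisfies all conditionals with tolerance $\lambda$. A *model* is a $1$-model. An algorithm *decides $\lambda$-consistency* if it always halts, accepts every ontology that has a model, and rejects every ontology that has no $\lambda$-model.

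### 2.3 Non-local games

A *game* consists of a finite set $Q$ of questions, a set $\mathcal E\subseteq Q^2$ of edges $e=(e(0),e(1))$, an answer length $\Lambda$, and sets $\mathrm{Acc}_e\subseteq\mathbb F_2^\Lambda\times\mathbb F_2^\Lambda$ of accepted pairs. A *measurement* on $\mathbb C^d$ is a family of orthogonal projections summing to the identity. A *strategy* assigns to each question $q$ a measurement $(P^q_\alpha)_{\alpha\in\mathbb F_2^\Lambda}$ on a common space $\mathbb C^d$, $d\geq1$. Its *loss* on $e$ is
$$\frac1d\sum_{(\alpha,\beta)\notin\mathrm{Acc}_e}\langle P^{e(0)}_\alpha,P^{e(1)}_\beta\rangle .$$
We call a game *losing* if every strategy has loss at least $1/2$ on some edge.

Put $W=\mathbb F_2^\Lambda\times\mathbb F_2$ and $V=\mathbb F_2^\Lambda\times\mathbb F_2^\Lambda\times\mathbb F_2$, and let $J$ denote the last generator of either group. Let $\iota_0,\iota_1:W\to V$ be the embeddings $\iota_0(y,z)=(y,0,z)$ and $\iota_1(y,z)=(0,y,z)$.

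A *permutation strategy* assigns to each question an action of $W$ on a common finite non-empty set $\Omega$. We require that $J$ always acts as the same fixed-point-free involution, and that the actions at the two ends of each edge commute. Each edge $e$ thus gives an action of $V$ whose restriction along $\iota_s$ is the action of $e(s)$. A permutation strategy induces a strategy on the space of functions $f:\Omega\to\mathbb C$ with $f(J\omega)=-f(\omega)$: the projection $P^q_\alpha$ selects the subspace on which the $i$-th generator acts as $(-1)^{\alpha_i}$ for all $i\le\Lambda$. The permutation strategy is *perfect* if all losses are zero.

**Proposition 2.3** ([BCV25, Theorems 1.1 and 2.31]). *From a Turing machine one can compute a game that has a perfect permutation strategy if the machine halts, and is losing otherwise.*

In [BCV25] the answer length may depend on the question. We pad answers with ignored bits, whose generators act trivially. We also make the graph $(Q,\mathcal E)$ connected, by adding a question adjacent to all others whose edges accept everything and whose generators other than $J$ act trivially. Neither change affects the proposition.

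The characters of $V$ are the maps $(y_0,y_1,z)\mapsto(-1)^{\alpha\cdot y_0+\beta\cdot y_1+\sigma z}$, written $(\alpha,\beta,\sigma)$. Such a character is *allowed at $e$* if $\sigma=0$ or $(\alpha,\beta)\in\mathrm{Acc}_e$. A subgroup of $V$ is *safe for $e$* if every character trivial on it is allowed at $e$.

**Fact 2.4.** *In a perfect permutation strategy, every point stabiliser of the action given by $e$ is safe for $e$.*

*Proof.* Let $\rho=(\alpha,\beta,1)$ be trivial on the stabiliser of $\omega$. The function $v\omega\mapsto\rho(v)$, extended by zero outside the orbit, lies in the ranges of both $P^{e(0)}_\alpha$ and $P^{e(1)}_\beta$. Their inner product is therefore positive, so $(\alpha,\beta)\in\mathrm{Acc}_e$. ∎

## 3 Main result

Fix $w\ge2$, and put $a=\lfloor w/2\rfloor$ and $b=\binom wa$.

**Theorem 3.1.**

1. *If $\lambda>b$, then $\lambda$-consistency is decidable for statistical ontologies of width $w$.*
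2. *If $1\le\lambda<b$, then it is undecidable. This holds for ontologies over predicates of arity at most $w$ that consist of non-recursive linear rules, disjointness constraints, a sentence $\exists\bar x\,\mathsf R(\bar x)$, and one conditional $(\psi\mid\mathsf R(\bar x))[k,1]$, where $\psi$ is a positive quantifier-free formula with equality. With auxiliary predicates of larger arity, the sentence can be taken in GF.*

### 3.1 The upper bound

The idea is to cut a model into pieces with boundedly many counted tuples, and to reassemble the pieces by cloning elements. Sperner's theorem will ensure that no tuple is counted more than $b$ times.

For an interpretation $\mathcal I$, a non-empty set $S$ of its elements and $N\ge1$, define $\mathcal I[S,N]$ by replacing each $s\in S$ with copies $(s,1),\dots,(s,N)$. Every choice of one copy of each $s\in S$ gives an injection of the old domain into the new one. The relations of $\mathcal I[S,N]$ are the unions of the images of the old relations under all these injections. If $d$ tuples of $R^{\mathcal I}$ contain all elements of $S$, then
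$$|R^{\mathcal I[S,N]}|=d\,N^{|S|}+O(N^{|S|-1}).\tag{2}$$
Call a sentence *stable* if its models are closed under this operation and under disjoint unions.

**Lemma 3.2.** *From a GNFO sentence $\varphi$ one can compute finitely many stable GNFO sentences such that an interpretation satisfies $\varphi$ iff it can be expanded to a model of one of them.*

*Proof.* Repeatedly replace an innermost subformula $G(\bar x)\wedge\neg\theta$ by a fresh atom $T(\bar x)$, and add the sentences
$$\forall\bar x\,(T\to G),\qquad\forall\bar x\,(G\to T\vee\theta),\qquad\neg\exists\bar x\,(T\wedge\theta).$$
Here $\theta$ is positive existential, as is what finally remains of $\varphi$. The third sentence is equivalent to a conjunction of negated conjunctive queries. A conjunctive query fails iff one of its connected components fails, so we branch over the choice of one component of each query.

Each resulting sentence is a conjunction of a positive existential sentence, implications from a guard to a positive existential formula, and negated connected queries. Conjuncts of the first two kinds survive both operations. Indeed, homomorphisms preserve positive existential formulas, and each tuple satisfying a guard is the image of such a tuple under an embedding of an original model. A connected query true in a disjoint union is true in a summand. Finally, a query true in $\mathcal I[S,N]$ is true in its homomorphic image $\mathcal I$. ∎

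We first simplify the input ontology. For each conditional, introduce predicates for $\chi\wedge\psi$ and $\chi\wedge\neg\psi$. Their definitions are in GNFO because $\chi$ is guarded. Branch over which of these predicates are empty, and add their emptiness to the sentence. Discard a branch if an inequality (1) has a positive left side and a zero right side, and drop inequalities with a zero left side. Then apply Lemma 3.2.

We obtain finitely many *systems*. Each consists of a stable sentence $\varphi$, predicates $R_1,\dots,R_m$ of arity at most $w$, and constraints $|R_i|\le c|R_j|$ with rational $c>0$. A *$\lambda$-solution* is a model of $\varphi$ in which all $R_i$ are non-empty and all constraints hold with $\lambda c$ in place of $c$. The ontology has a $\lambda$-model iff one of the systems has a $\lambda$-solution. For $m=0$ Proposition 2.1 applies directly, so fix a system with $m\ge1$.

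For a set $S$ with $1\le|S|\le w$ in a model of $\varphi$, let $d_i(S)$ be the number of $R_i$-tuples containing all elements of $S$. For $Z\subseteq[m]$, a *$Z$-profile* is a vector $(d_i(S))_{i\in Z}$ arising from some model and some such $S$.

**Fact 3.3.** *It is decidable whether a given vector $(d_i)_{i\in Z}$ is a $Z$-profile.*

*Proof.* For each possible size of $S$, name its elements by distinct constants. For each $i\in Z$ take $d_i$ distinct tuples of constants, and state that these are exactly the $R_i$-tuples containing $S$. Every negation needed is guarded by an $R_i$-atom or has no free variables, so Proposition 2.1 applies. ∎

Let $\lambda>b$; by decreasing it we may assume that it is rational. Choose a rational $\varepsilon>0$ with $b<\lambda(1-\varepsilon)$. Let $H_0\geq 2$ be an integer exceeding all coefficients $c$, and put $H_{s+1}=\lceil m(2w)^wH_s^m/\varepsilon\rceil$.

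A *certificate* is an ordered partition of $[m]$ into *levels* $Z_1,\dots,Z_h$, together with positive rationals $v_1,\dots,v_m$, such that:

- For each $\ell$, the vector $(v_i)_{i\in Z_\ell}$, extended by zeros on the lower levels, is a non-negative rational combination of $(Z_1\cup\dots\cup Z_\ell)$-profiles with entries at most $H_m$.
- For each constraint $|R_i|\le c|R_j|$, either $i$ is on a lower level than $j$, or they share a level and $v_i<\lambda cv_j$.

The existence of a certificate is decidable by Fact 3.3 and linear programming. Hence the next two lemmas prove Theorem 3.1(1).

**Lemma 3.4.** *If the system has a $1$-solution, then it has a certificate.*

*Proof.* Let $n_i=|R_i|$ in the solution, renumbered so that $n_1\le\dots\le n_m$. One of the $m$ intervals $(H_s,H_{s+1}]$, $0\le s<m$, contains none of the $m-1$ ratios $n_{i+1}/n_i$. Fix this $s$, and start a new level wherever the ratio exceeds $H_{s+1}$. Then no constraint $|R_i|\le c|R_j|$ has $i$ on a higher level than $j$.

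Consider a level $Z$ whose least count is $n$. Its counts are at most $H_s^mn$, and all lower counts are below $n/H_{s+1}$. Call a set $S$ with $1\le|S|\le w$ *light* if $d_i(S)\le H_{s+1}$ for all $i\in Z$ and $d_i(S)=0$ for all $i$ on lower levels. Since $\sum_Sd_i(S)\le2^wn_i$, at most $m2^wH_s^mn/H_{s+1}$ sets are not light. Each of them is the set of entries of at most $w^w$ tuples of a given relation.

Consequently, for $i\in Z$, all but at most $\varepsilon n$ tuples of $R_i$ contain an inclusion-minimal light set. The minimal light sets form an antichain, so by Sperner's theorem [Spe28] a tuple contains at most $b$ of them. Let $v_i$ be the sum of $d_i(S)$ over all minimal light sets $S$. This gives the required combination of profiles, and
$$(1-\varepsilon)n_i\le v_i\le b\,n_i\qquad(i\in Z).$$
For a constraint within $Z$ we get $v_i\le bc\,n_j\le bc\,v_j/(1-\varepsilon)<\lambda cv_j$. ∎

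**Lemma 3.5.** *If the system has a certificate, then it has a $\lambda$-solution.*

*Proof.* After scaling, the combinations in the certificate have integer coefficients. By induction on $\ell$ we build a model $\mathcal J_\ell$ of $\varphi$ in which the relations on the first $\ell$ levels are non-empty and strictly satisfy the relaxed constraints among them.

For each profile used at level $\ell$, counted with multiplicity, choose a witness $(\mathcal I,S)$ and take $N^{w-|S|}$ copies of $\mathcal I[S,N]$. Here $N$ is a large perfect square. If $\ell>1$, add $N^{w-1/2}$ copies of $\mathcal J_{\ell-1}$. The disjoint union $\mathcal J_\ell$ satisfies $\varphi$ by stability. By (2),
$$|R_i^{\mathcal J_\ell}|=\begin{cases}v_iN^w+O(N^{w-1/2})&\text{for }i\in Z_\ell,\\ |R_i^{\mathcal J_{\ell-1}}|\,N^{w-1/2}+O(N^{w-1})&\text{for $i$ on a lower level.}\end{cases}$$
All the required strict inequalities hold when $N$ is large enough. ∎

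### 3.2 The reduction

Fix a game from Proposition 2.3 and a rational $\varepsilon\in(0,1)$. We construct a sentence $\mathcal O_{\mathit{red}}$ about a set $F$ of $a$-tuples and a $w$-ary relation $\mathsf R$.

Every tuple of $F$ will request $bp$ extensions to tuples of $\mathsf R$: one for each of $p$ *tags* and each of the $b$ ways to occupy $a$ positions. An extension can serve up to $b$ requests. Thus about $p|F|$ extensions suffice if they are fully shared, while $bp|F|$ are needed without sharing. Further atoms, which also count towards $\mathsf R$, link the extensions to each other. A perfect permutation strategy allows full sharing with few links. For a losing game, sharing even a small fraction of the extensions creates too many links.

**Parameters.** Let $\eta\in(0,1)$ be the number computed from the game in Lemma 3.7 below. Put $\delta=\varepsilon/b$ and $K=\lceil4b^2/\varepsilon\rceil$, and choose $r$ with
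$$4(1-\eta/2)^r\le\delta^4/(10Kb).$$
For $\mathbf e\in\mathcal E^r$ and $\mathbf s\in\{0,1\}^r$, define $\mathbf e(\mathbf s)\in Q^r$ and $\iota_{\mathbf s}:W^r\to V^r$ coordinatewise. The sets of *moves* and *checks* are
$$\mathcal M=\mathcal E^r\times V^r,\qquad\mathcal K=\mathcal E^r\times\{0,1\}^r\times W^r .$$
Put $L=|\mathcal M|^w$ and $\gamma=\delta^4/(10KbL^4)$.

For a map from $\mathbb F_p$ to a finite set $Y$, the *density* of $y\in Y$ is $|Y|$ times the indicator function of its preimage. The map is *$\gamma$-uniform* if every density $\nu$ satisfies $|\mathbb E_t(\nu(t)-1)\xi(t)|\le\gamma$ for every additive character $\xi$ of $\mathbb F_p$. By Hoeffding's inequality and a union bound, a random map is $\gamma$-uniform with probability tending to $1$ as $p$ grows. Exhaustive search therefore finds a prime $p>\max(w,2/\varepsilon)$ and $\gamma$-uniform maps
$$g=(g_1,\dots,g_w):\mathbb F_p\to\mathcal M^w,\qquad\kappa:\mathbb F_p\to\mathcal K\times[K].$$
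The tags are the elements of $\mathbb F_p$. Let $\Theta=\kappa^{-1}(\mathcal K\times\{1\})$, so that $|\Theta|\le2p/K$. If $\kappa(\theta)=((\mathbf e,\mathbf s,c),1)$, we write $\mathbf q_\theta=\mathbf e(\mathbf s)$ and $c_\theta=c$.

A *pattern* is a pair $\pi=(I,I')$ of different $a$-subsets of $[w]$, and $j_\pi=\min(I'\setminus I)$. A *line* is a triple $(\pi,h,\mathbf e)$ with $h\in\mathcal M^{[w]\setminus\{j_\pi\}}$ and $\mathbf e\in\mathcal E^r$. A tag $t$ *lies on this line at* $u\in V^r$ if $g_{j_\pi}(t)=(\mathbf e,u)$ and $g(t)$ agrees with $h$ elsewhere. A *type* $\tau$ assigns to every line $(\pi,h,\mathbf e)$ a subgroup $N_1\times\dots\times N_r$ of $V^r$, where $N_i$ is safe for the $i$-th edge of $\mathbf e$.

**The sentence.** We use $a$-ary predicates $\mathsf F_\tau$ for all types, $w$-ary predicates $\mathsf R$ and $\mathsf C_t$ ($t\in\mathbb F_p$), and $2a$-ary predicates $\mathsf D^\pi_{\mathbf e,v,\theta}$ ($v\in V^r$, $\theta\in\mathbb F_p$) and $\mathsf X^\pi_\theta$ ($\theta\in\Theta$). The sentence $\mathcal O_{\mathit{red}}$ is the conjunction of three parts.

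The part $\mathcal O_{\mathit{ext}}$ has one rule $\mathsf F_\tau(\bar x)\to\exists\bar y\,(\dots)$ for each type $\tau$ and each $a$-subset $I$ of $[w]$. For each tag $t$, let $\bar y_t$ be the $w$-tuple with $\bar x$ at the positions $I$ and fresh existential variables elsewhere. The head of the rule consists of:

- the atoms $\mathsf C_t(\bar y_t)$, for all tags $t$;
- the atoms $\mathsf D^\pi_{\mathbf e,v,t'-t}(\bar y_t|_{I'},\bar y_{t'}|_{I'})$, for all lines $(\pi,h,\mathbf e)$ with $\pi=(I,I')$, all tags $t,t'$ lying on this line at $u,u'$, and all $v\in u+u'+\tau(\pi,h,\mathbf e)$.

The part $\mathcal O_{\mathit{count}}$ contains $\exists\bar x\,\mathsf R(\bar x)$ and the following rules, where $\operatorname{pad}$ extends a tuple to length $w$ by repeating its last entry:

- $\mathsf D^\pi_{\mathbf e,\iota_{\mathbf s}c_\theta,\theta}(\bar x)\to\mathsf X^\pi_\theta(\bar x)$, for all $\pi$, all $\theta\in\Theta$ and all $\mathbf e,\mathbf s$ with $\mathbf e(\mathbf s)=\mathbf q_\theta$;
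- $P(\bar x)\to\mathsf R(\operatorname{pad}\bar x)$, for every $P$ among the predicates $\mathsf F_\tau$, $\mathsf C_t$, $\mathsf X^\pi_\theta$.

The part $\mathcal O_{\mathit{disj}}$ declares each of the following families pairwise disjoint:

- $(\mathsf C_t)_{t\in\mathbb F_p}$;
- $(\mathsf X^\pi_\theta)_{\theta\in\Theta}$, for each $\pi$;
- $(\mathsf D^\pi_{\mathbf e,z,\theta})_{z\in\langle J\rangle^r}$, for each $\pi,\mathbf e,\theta$.

Finally, put $\psi=\bigl(\bigvee_\tau\mathsf F_\tau(x_1,\dots,x_a)\bigr)\wedge x_a=\dots=x_w$. In a model of $\mathcal O_{\mathit{red}}$, let $F$ be the union of the relations $\mathsf F_\tau$. The proportion of $(\psi\mid\mathsf R(\bar x))$ is then exactly $|F|/|\mathsf R|$.

### 3.3 Correctness of the reduction

We need three lemmas about matrices. None of their bounds depends on the dimension.

**Lemma 3.6.** *Let $Y_1,\dots,Y_m$ be psd matrices of norm at most $1$ with $\langle Y_i,Y_j\rangle\le\eta\le1$ for $i\neq j$. Then some measurement $(E_i)$ satisfies $\|Y_i-E_iY_iE_i\|\le M\eta^{1/M}$ for all $i$, where $M$ is computable from $m$.*

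*Proof.* We use induction on $m$, the case $m=1$ being trivial. Let $Y=Y_2+\dots+Y_m$, and split $Y_1-Y=H_+-H_-$ into its positive and negative parts. The matrix $Z=Y_1-H_+=Y-H_-$ satisfies
$$\|Z\|^2=\langle Y_1,Y\rangle-\langle Y_1,H_-\rangle-\langle H_+,Y\rangle\le m\eta .$$
Let $E_1$ project onto the range of $H_+$. Then $\|Y_1-E_1Y_1E_1\|=\|Z-E_1ZE_1\|\le\|Z\|$. For $i>1$ we have $0\preceq E_1Y_iE_1\preceq E_1YE_1=E_1ZE_1$, and hence
$$\|E_1Y_i\|^2=\langle Y_i^{1/2}E_1Y_i^{1/2},Y_i\rangle\le\|E_1Y_iE_1\|\le\|Z\| .$$
So $Y_i$ is within $2\|Z\|^{1/2}$ of its compression to $\ker E_1$. These $m-1$ compressions have pairwise inner products at most $\min(1,\eta+4\|Z\|^{1/2})$, and we apply the induction hypothesis to them. ∎

Below, $e\in\mathcal E$ and $s\in\{0,1\}$ are uniform and independent, and $q=e(s)$. Averages over $q$ refer to this distribution.

**Lemma 3.7** (Rounding lemma). *From a connected game one can compute a rational $\eta\in(0,1)$ with the following property. For psd matrices $B^e_{\alpha\beta}$ of a common size, put*
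$$B^e=\sum_{\alpha,\beta}B^e_{\alpha\beta},\quad B^{e,0}_\alpha=\sum_\beta B^e_{\alpha\beta},\quad B^{e,1}_\beta=\sum_\alpha B^e_{\alpha\beta},\quad C^q_\alpha=\mathbb E[B^{e,s}_\alpha\mid e(s)=q].$$
*Then $\mathbb E_q\sum_\alpha\|C^q_\alpha\|^2\le\mathbb E_e\|B^e\|^2$. If the game is losing and $B^e_{\alpha\beta}=0$ for all $(\alpha,\beta)\notin\mathrm{Acc}_e$, then the right side can be multiplied by $1-\eta$.*

*Proof.* The first claim follows from the identity
$$\mathbb E_e\|B^e\|^2-\mathbb E_q\sum_\alpha\|C^q_\alpha\|^2=\mathbb E_{e,s}\Bigl[\sum_\alpha\|B^{e,s}_\alpha-C^{e(s)}_\alpha\|^2+\sum_{\alpha\ne\alpha'}\langle B^{e,s}_\alpha,B^{e,s}_{\alpha'}\rangle\Bigr],$$
in which every term on the right is non-negative.

Suppose that the second claim fails for some $\eta$, and normalise $\mathbb E_e\|B^e\|^2=1$. Then the right side above is less than $\eta$. Write $X\approx Y$ if $X$ and $Y$ differ in norm by at most $M\eta^{1/M}$, with $M$ computable from the game. We have $B^{e,s}_\alpha\approx C^{e(s)}_\alpha$, and $\langle C^q_\alpha,C^q_{\alpha'}\rangle\approx0$ for $\alpha\neq\alpha'$. If an edge $e=(q,q')$ rejects $(\alpha,\beta)$, then $B^{e,1}_\beta\preceq\sum_{\alpha'\ne\alpha}B^{e,0}_{\alpha'}$, so also $\langle C^q_\alpha,C^{q'}_\beta\rangle\approx0$.

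Let $D$ be any one of the matrices $B^e$. By connectivity, $B^e\approx D\approx\sum_\alpha C^q_\alpha$ for all $e$ and $q$, and thus $\|D\|\approx1$. After rescaling, Lemma 3.6 gives measurements $(E^q_\alpha)$ with $E^q_\alpha D\approx C^q_\alpha\approx DE^q_\alpha$. For a rejected pair as above,
$$\|E^q_\alpha E^{q'}_\beta D\|^2\approx\|E^q_\alpha DE^{q'}_\beta\|^2=\langle E^q_\alpha D,DE^{q'}_\beta\rangle\approx0 .$$

Let $\Pi_t$ be the spectral projection of $D^2$ for the interval $(t,\infty)$. For every matrix $X$ we have $\int_0^\infty\|X\Pi_t\|^2dt=\|XD\|^2$. In an eigenbasis of $D$ with eigenvalues $d_i$, Cauchy–Schwarz also gives
$$\int_0^\infty\|X\Pi_t-\Pi_tX\|^2dt=\sum_{i,j}|X_{ij}|^2\,|d_i^2-d_j^2|\le\|XD-DX\|\,\|XD+DX\| .$$
Sum the first formula over the products $X=E^q_\alpha E^{q'}_\beta$ for rejected pairs, and the second over all $X=E^q_\alpha$. The total is $\approx0$, while $\int_0^\infty\|\Pi_t\|^2dt\approx1$. Hence there is a single $\Pi=\Pi_t\ne0$ such that, for $U=\Pi/\|\Pi\|$, we have $E^q_\alpha U\approx UE^q_\alpha$ always, and $E^q_\alpha E^{q'}_\beta U\approx0$ for rejected pairs.

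For each $q$, the psd matrices $\Pi E^q_\alpha U\approx E^q_\alpha U$ sum to $U$ and have pairwise inner products $\approx0$. Lemma 3.6, applied on the range of $\Pi$, gives measurements $(P^q_\alpha)$ on that range with $P^q_\alpha/\|\Pi\|\approx E^q_\alpha U$. Thus $\langle P^q_\alpha,P^{q'}_\beta\rangle/\operatorname{tr}\Pi\approx0$ for every rejected pair. This strategy has loss at most $M\eta^{1/M}$ on every edge, for a computable $M$. Any $\eta$ with $M\eta^{1/M}<1/2$ therefore has the required property. ∎

Now let $\mathbf e,\mathbf s$ be uniform and $\mathbf q=\mathbf e(\mathbf s)$. For matrix-valued functions $A^{\mathbf e}$ on $V^r\times\mathbb F_p$, define functions on $W^r\times\mathbb F_p$ by
$$\bar A^{\mathbf q}(c,\theta)=\mathbb E\bigl[A^{\mathbf e}(\iota_{\mathbf s}c,\theta)\mid\mathbf e(\mathbf s)=\mathbf q\bigr].$$

**Lemma 3.8** (Repetition lemma). *Let the game be losing. Write $A^{\mathbf e}(v,\theta)=\sum_{\rho,\xi}B^{\mathbf e}_{\rho,\xi}\,\rho(v)\xi(\theta)$, where $\rho$ and $\xi$ range over the characters of $V^r$ and $\mathbb F_p$. Assume that:*

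*(a) each $B^{\mathbf e}_{\rho,\xi}$ is psd, and is zero unless every component of $\rho$ is allowed at the corresponding edge of $\mathbf e$;*

*(b) for all $\mathbf e$ and $\theta$, the matrices $A^{\mathbf e}(z,\theta)$, $z\in\langle J\rangle^r$, are pairwise orthogonal.*

*Then*
$$\mathbb E_{\mathbf q,c,\theta}\|\bar A^{\mathbf q}(c,\theta)\|^2\le(1-\eta/2)^r\;\mathbb E_{\mathbf e,\theta}\,\mathbb E_{z\in\langle J\rangle^r}\|A^{\mathbf e}(z,\theta)\|^2 .$$

*Proof.* Consider families $B=(B^e_\rho)$ of matrices indexed by an edge and a character allowed at it. Define linear maps
$$(\mathcal PB)_{q,\zeta}=\sqrt{\Pr[q]}\;\mathbb E\Bigl[\sum_{\rho\circ\iota_s=\zeta}B^e_\rho\Bigm|e(s)=q\Bigr],\qquad(\mathcal TB)_{e,\sigma}=\sqrt{\tfrac{(1-\eta)^\sigma}{|\mathcal E|}}\sum_{\rho(J)=(-1)^\sigma}B^e_\rho,$$
where $\zeta$ is a character of $W$ and $\sigma\in\{0,1\}$. The squared norm of a family is the sum of the squared norms of its members. Applying Lemma 3.7 separately to $\sigma=0$ and $\sigma=1$ shows that $\|\mathcal PB\|\le\|\mathcal TB\|$ for every psd family.

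Both maps have non-negative coefficients. So if we apply them in $r-1$ coordinates of a psd family and fix the output indices, we obtain a psd family in the remaining coordinate. We may thus replace $\mathcal P$ by $\mathcal T$ one coordinate at a time, which gives $\|\mathcal P^{\otimes r}B\|\le\|\mathcal T^{\otimes r}B\|$.

Apply this to the family $(B^{\mathbf e}_{\rho,\xi})_{\mathbf e,\rho}$ for each $\xi$, and sum the squares. By Parseval's identity the result reads
$$\mathbb E_{\mathbf q,c,\theta}\|\bar A^{\mathbf q}(c,\theta)\|^2\le\sum_{\sigma\in\{0,1\}^r}(1-\eta)^{|\sigma|}\;\mathbb E_{\mathbf e,\theta}\bigl\|\mathbb E_z(-1)^{\sigma\cdot z}A^{\mathbf e}(z,\theta)\bigr\|^2 .$$
By (b), the last squared norm equals $2^{-r}\mathbb E_z\|A^{\mathbf e}(z,\theta)\|^2$. Finally, $\sum_\sigma(1-\eta)^{|\sigma|}=(2-\eta)^r$. ∎

We can now show that a losing game rules out sharing.

**Lemma 3.9.** *If the game is losing, then every model of $\mathcal O_{\mathit{red}}$ satisfies $|\mathsf R|>(1-\varepsilon)bp|F|$.*

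*Proof.* Put $n=|F|$ and suppose that $|\mathsf R|\le(1-\varepsilon)bpn$. As $\mathsf R$ is non-empty, $n>0$.

*Step 1: partial injections.* For each $\bar x\in F$ fix a type $\tau_{\bar x}$ with $\bar x\in\mathsf F_{\tau_{\bar x}}$, and fix witnesses for the $b$ corresponding rules of $\mathcal O_{\mathit{ext}}$. Let $T_t(I,\bar x)\in\mathsf C_t$ be the value of $\bar y_t$ in the rule for $I$. For $\pi=(I,I')$, define
$$f^\pi_t(\bar x)=\bar x'\iff T_t(I,\bar x)=T_t(I',\bar x').$$
Since $T_t(I,\bar x)|_I=\bar x$, this is a partial injection on $F$.

For a fixed $t$, at most $|\mathsf C_t|$ of the $bn$ pairs $(I,\bar x)$ have a value of $T_t$ shared with no other pair. Different pairs with the same value have different sets $I$. Hence $\sum_\pi|\operatorname{dom}f^\pi_t|\ge bn-|\mathsf C_t|$. The relations $\mathsf C_t$ are disjoint subsets of $\mathsf R$, so $\mathbb E_t|\mathsf C_t|\le(1-\varepsilon)bn$. There are fewer than $b^2$ patterns, so one of them has $\mathbb E_t|\operatorname{dom}f^\pi_t|\ge\delta n$. Fix it, and write $f_t=f^\pi_t$.

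Given $h$, let $\nu^{\mathbf e}_u(t)$ be $L$ if $t$ lies on $(\pi,h,\mathbf e)$ at $u$, and $0$ otherwise. These are the densities of $g$, and their average over $h,\mathbf e,u$ is identically $1$. We can therefore fix $h$ such that
$$\mathbb E_{\mathbf e,u,t}\;\nu^{\mathbf e}_u(t)\,|\operatorname{dom}f_t|\ge\delta n.\tag{3}$$

*Step 2: the matrices.* Put $N^{\mathbf e}_{\bar x}=\tau_{\bar x}(\pi,h,\mathbf e)$. Let $\Phi^{\mathbf e}_{\bar x}(u,t)\in\mathbb R^F$ be the unit vector at $f_t(\bar x)$ multiplied by $\mathbb E_{y\in N^{\mathbf e}_{\bar x}}\nu^{\mathbf e}_{u+y}(t)$, or zero if $f_t(\bar x)$ is undefined. Define
$$A^{\mathbf e}(v,\theta)=\sum_{\bar x\in F}\mathbb E_{u,t}\;\Phi^{\mathbf e}_{\bar x}(u,t)\,\Phi^{\mathbf e}_{\bar x}(u+v,t+\theta)^{\top}.$$
Each Fourier coefficient of $A^{\mathbf e}$ is a sum over $\bar x$ of matrices $\phi\phi^*$, where $\phi$ is the conjugate of the corresponding coefficient of $\Phi^{\mathbf e}_{\bar x}$. The latter function is invariant under $N^{\mathbf e}_{\bar x}$, so $\phi=0$ unless the character $\rho$ is trivial on this product of safe subgroups. This proves condition (a) of Lemma 3.8.

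The entries of $A^{\mathbf e}(v,\theta)$ are non-negative. A positive entry has an index $(f_t(\bar x),f_{t+\theta}(\bar x))$, where $t$ and $t+\theta$ lie on $(\pi,h,\mathbf e)$ at some $u$ and $u'$ with $v\in u+u'+N^{\mathbf e}_{\bar x}$. Since $f_t(\bar x)=T_t(I,\bar x)|_{I'}$, the rules of $\mathcal O_{\mathit{ext}}$ put this index in $\mathsf D^\pi_{\mathbf e,v,\theta}$. Condition (b) now follows from $\mathcal O_{\mathit{disj}}$. Moreover, by $\mathcal O_{\mathit{count}}$,
$$\bar A^{\mathbf q_\theta}(c_\theta,\theta)\text{ is supported on }\mathsf X^\pi_\theta\qquad(\theta\in\Theta).\tag{4}$$
Finally, $A^{\mathbf e}(0,0)$ is diagonal, and its entries are at most $L^2$ because each $f_t$ is injective.

*Step 3: a norm bound.* We claim that $\mathbb E_\theta\|A^{\mathbf e}(v,\theta)\|^2\le4n$ for all $\mathbf e$ and $v$. Fix a row $\bar z$. If $f_t(\bar x)=\bar z$, then $\bar x$ is unique and we write $N_t=N^{\mathbf e}_{\bar x}$. The row sum is at most
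$$\mathbb E_t\Bigl[1_{\bar z\in\operatorname{im}f_t}\;\mathbb E_u\,\mathbb E_{y,y'\in N_t}\,\nu^{\mathbf e}_{u+y}(t)\,\nu^{\mathbf e}_{u+v+y'}(t+\theta)\Bigr]=\sum_{u'\in V^r}\mathbb E_t\,\mu_{u'}(t)\,\nu^{\mathbf e}_{u'}(t+\theta).$$
Here we have grouped terms by $u'=u+v+y'$. The coefficients $\mu_{u'}(t)\ge0$ do not depend on $\theta$, and $\sum_{u'}\mu_{u'}(t)\le\mathbb E_u\nu^{\mathbf e}_u(t)\le L$.

Split $\nu^{\mathbf e}_{u'}=1+(\nu^{\mathbf e}_{u'}-1)$. The constant parts contribute at most $\mathbb E_{u,t}\nu^{\mathbf e}_u(t)\le1+\gamma$. By Parseval's identity and $\gamma$-uniformity, each of the at most $L$ remaining terms has root mean square at most $\gamma L$ over $\theta$. So the row sum has root mean square at most $1+\gamma+\gamma L^2\le2$. Since the entries are non-negative, the claim follows.

*Step 4: averages over all checks.* For a check $\mathbf k=(\mathbf e,\mathbf s,c)$, let $S_{\mathbf k}(\theta)$ be the sum of the entries of $\bar A^{\mathbf e(\mathbf s)}(c,\theta)$, and let $G_{\mathbf k}(\theta)$ be the squared norm of this matrix. Then
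$$\mathbb E_{\mathbf k,\theta}\,S_{\mathbf k}(\theta)\ge\delta^2n,\qquad\mathbb E_{\mathbf k,\theta}\,G_{\mathbf k}(\theta)\le4(1-\eta/2)^rn.\tag{5}$$
The second bound is Lemma 3.8 combined with Step 3. For the first, $\mathbb E_{c,\theta}A^{\mathbf e}(\iota_{\mathbf s}c,\theta)$ is a sum of psd Fourier coefficients that includes the one at the trivial character. Its entry sum is therefore at least $\sum_{\bar x}(m^{\mathbf e}_{\bar x})^2$, where $m^{\mathbf e}_{\bar x}$ is the entry sum of $\mathbb E_{u,t}\Phi^{\mathbf e}_{\bar x}(u,t)$. By (3) we have $\mathbb E_{\mathbf e}\sum_{\bar x}m^{\mathbf e}_{\bar x}\ge\delta n$, and Cauchy–Schwarz gives the bound.

*Step 5: restriction to $\Theta$.* The Fourier coefficients of $\bar A^{\mathbf q}$ are psd, so their entry sums and mutual inner products are non-negative. They add up to $\bar A^{\mathbf q}(0,0)$, which is diagonal with entries at most $L^2$. Hence the Fourier coefficients of the functions $S_{\mathbf k}$ and $G_{\mathbf k}$ on $\mathbb F_p$ have absolute sums at most $L^2n$ and $L^4n$, respectively.

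Let $\nu'_{\mathbf k}$ be the density of $(\mathbf k,1)$ under $\kappa$. By $\gamma$-uniformity, inserting the weight $\nu'_{\mathbf k}(\theta)$ into the averages in (5) changes them by at most $\gamma L^2n$ and $\gamma L^4n$. Writing $\mathbf k(\theta)$ for the check assigned to $\theta\in\Theta$, our choice of $r$ and $\gamma$ yields
$$\frac Kp\sum_{\theta\in\Theta}S_{\mathbf k(\theta)}(\theta)\ge\frac{9}{10}\delta^2n,\qquad\frac Kp\sum_{\theta\in\Theta}G_{\mathbf k(\theta)}(\theta)\le\frac{\delta^4n}{5Kb}.$$
The relations $\mathsf X^\pi_\theta$ are disjoint and $\operatorname{pad}$ embeds their union in $\mathsf R$, so $\frac Kp\sum_{\theta\in\Theta}|\mathsf X^\pi_\theta|\le Kbn$. By (4) and Cauchy–Schwarz,
$$\Bigl(\frac9{10}\delta^2n\Bigr)^2\le Kbn\cdot\frac{\delta^4n}{5Kb}=\frac15\delta^4n^2,$$
a contradiction. ∎

For the converse direction we use codes in which any $a$ coordinates determine the rest. They let each extension serve $b$ requests.

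**Lemma 3.10.** *If the game has a perfect permutation strategy, then $\mathcal O_{\mathit{red}}$ has a model, with a domain $\Delta$ of at least two elements, in which $F=\Delta^a$ and $|\mathsf R|\le(1+\varepsilon)p|F|$.*

*Proof.* Let $\Omega'=\Omega^r\times\Omega^{r(w-1)}$. A move $(\mathbf e,v)$ acts on the first factor coordinatewise, through the actions given by the edges of $\mathbf e$, and trivially on the second. A pair $(\mathbf q,c)\in Q^r\times W^r$ acts similarly. Note that $(\mathbf e,\iota_{\mathbf s}c)$ and $(\mathbf e(\mathbf s),c)$ act identically.

As $|\Omega'|$ is a $w$-th power, we can identify the set $\Omega'$ with a product of finite fields, each with at least $w$ elements. A product of Reed–Solomon codes then gives a set $\mathcal C\subseteq(\Omega')^w$ whose projection to any $a$ coordinates is a bijection onto $(\Omega')^a$. Define an interpretation as follows.

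1. The domain is $\Delta=\Omega'\times\mathbb F_p$.
2. The relation $\mathsf C_t$ consists of the tuples $\bigl((g_i(t)m_i,f(i))\bigr)_{i\in[w]}$, where $m\in\mathcal C$ and $f\in\mathbb F_p[Y]$ has degree at most $a$ and coefficient $t$ at $Y^a$.
3. For $\pi=(I,I')$, the relation $\mathsf D^\pi_{\mathbf e,v,\theta}$ is the graph of a permutation of $\Delta^{I'}$. This permutation applies $(\mathbf e,v)$ to the first component at position $j_\pi$, and adds $\theta\prod_{i\in I}(i'-i)$ to the second component at every position $i'\in I'$. The relation $\mathsf X^\pi_\theta$ is defined in the same way, with $(\mathbf q_\theta,c_\theta)$ in place of $(\mathbf e,v)$.
4. Each $\bar x\in\Delta^a$ belongs to $\mathsf F_\tau$ for the following type $\tau$. Given a line $(\pi,h,\mathbf e)$ with $\pi=(I,I')$, let $m\in\mathcal C$ be the codeword for which $(h_im_i)_{i\in I}$ lists the first components of $\bar x$. Then $\tau(\pi,h,\mathbf e)$ is the stabiliser of $m_{j_\pi}$ in the action of $V^r$ given by $\mathbf e$. This defines a type by Fact 2.4.
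5. The relation $\mathsf R$ contains exactly the tuples required by the rules of $\mathcal O_{\mathit{count}}$.

Then $\mathcal O_{\mathit{count}}$ holds. The relations $\mathsf C_t$ are disjoint, because $w>a$ values determine $f$. The relations $\mathsf X^\pi_\theta$ are disjoint, because $j_\pi\notin I$ and so the shift at $j_\pi$ determines $\theta$. The remaining constraints of $\mathcal O_{\mathit{disj}}$ hold because $\langle J\rangle^r$ acts freely.

To verify $\mathcal O_{\mathit{ext}}$, take $\bar x\in\mathsf F_\tau$ and a set $I$. Let $\bar y_t$ be the unique tuple of $\mathsf C_t$ with $\bar x$ at the positions $I$. Suppose that $t,t'$ lie on a line $(\pi,h,\mathbf e)$ with $\pi=(I,I')$, at $u,u'$. Then $\bar y_t$ and $\bar y_{t'}$ come from the codeword $m$ of item 4. Their first components agree outside position $j_\pi$, and there they are related by $(\mathbf e,v)$ for every $v\in u+u'+\tau(\pi,h,\mathbf e)$. Their polynomials differ by $(t'-t)\prod_{i\in I}(Y-i)$. Hence all the required $\mathsf D$-atoms hold.

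Finally, each of $F$, $\mathsf C_t$ and $\mathsf X^\pi_\theta$ has $|\Delta|^a$ tuples. Thus $|\mathsf R|\le(1+p+b^2|\Theta|)|F|\le(1+\varepsilon)p|F|$. ∎

*Proof of Theorem 3.1(2).* Given $1\le\lambda<b$, choose $\varepsilon$ with $\lambda(1+\varepsilon)<(1-\varepsilon)b$. From a Turing machine compute its game and $\mathcal O_{\mathit{red}}$, and add the conditional $(\psi\mid\mathsf R(\bar x))[k,1]$ with $k=1/((1+\varepsilon)p)$. If the machine halts, this ontology has a model by Lemma 3.10. Otherwise, by Lemma 3.9, all models of $\mathcal O_{\mathit{red}}$ have proportion below $1/((1-\varepsilon)bp)<k/\lambda$. By Fact 2.2 there is then no $\lambda$-model.

The ontology has the stated form. To obtain a GF sentence, add to the head of each rule of $\mathcal O_{\mathit{ext}}$ an atom with a fresh predicate that contains all variables of the rule. ∎

### 3.4 Probability bounds and query entailment

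For a sentence $\varphi$, let $\operatorname{ub}(\varphi,\psi\mid\chi)$ be the supremum of the proportion of $(\psi\mid\chi)$ over the models of $\varphi$ in which $\chi$ is non-empty, or $0$ if there are none. This is the tight upper bound entailed by $\varphi$, and its definition involves no tolerance.

**Corollary 3.11.** *For GNFO sentences and conditionals of width $w$, a rational $x$ with $x\le\operatorname{ub}\le\lambda x$ can be computed if $\lambda>b$. It cannot be computed if $1\le\lambda<b$, even for GF.*

*Proof.* In the reduction above, $x\ge k/\lambda$ would hold iff the machine halts. This proves the negative part.

For the positive part, choose rationals $\lambda'>b$ and $\varrho>1$ with $\lambda'\varrho\le\lambda$. Output $0$ if $\varphi\wedge\exists\bar x(\chi\wedge\psi)$ has no model. Otherwise test $\lambda'$-consistency of $\varphi\wedge\exists\bar x\,\chi$ with $(\psi\mid\chi)[\varrho^{-i},1]$ for $i=0,1,\dots$ Since $\operatorname{ub}>0$, some test accepts. For the first such $i$, Fact 2.2 and the preceding rejection (if any) give $\varrho^{-i}/\lambda'\le\operatorname{ub}\le\varrho^{1-i}$. Output $\varrho^{-i}/\lambda'$. ∎

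When the width may grow, even "almost all" and "almost none" cannot be told apart.

**Corollary 3.12.** *For every $\epsilon\in(0,1/2)$ there is a width such that no algorithm distinguishes $\operatorname{ub}\ge1-\epsilon$ from $\operatorname{ub}\le\epsilon$, for GF sentences and conditionals of at least that width, the width being part of the input.*

*Proof.* Run the reduction with $\varepsilon=1/2$ and with $w\ge4$ so large that $4/\sqrt b\le\epsilon$. Put $M=\lceil p\sqrt b\rceil$, and take a fresh predicate $\mathsf R'$ of arity $w+M$. Add a rule putting a padded copy of each $\mathsf R$-tuple in $\mathsf R'$. For each $i\in[M]$, add rules that put in $\mathsf R'$, for every $\bar x\in F$, the tuple $\operatorname{pad}\bar x$ followed by $i$ copies of $x_1$ and $M-i$ copies of $x_2$. Let the quantifier-free formula $\psi'$ describe the tuples of this second kind.

For a losing game, the proportion of $(\psi'\mid\mathsf R')$ is always at most $M|F|/|\mathsf R|\le4/\sqrt b$. In the model of Lemma 3.10, expanded with the least possible $\mathsf R'$, at least half of the tuples of $F$ have $x_1\ne x_2$. So at least $M|F|/2$ tuples of $\mathsf R'$ satisfy $\psi'$, and at most $\frac32p|F|$ do not. The proportion is then at least $1-3/\sqrt b$. ∎

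**Corollary 3.13.** *If $\lambda>b$, there is a halting algorithm which, given a statistical ontology of width $w$ and a constant-free Boolean union of conjunctive queries, accepts if the query holds in all $\lambda$-models and rejects if it fails in some model. If $1\le\lambda<b$, there is none.*

*Proof.* The negation of the query is a GNFO sentence, so we can add it to the ontology, apply Theorem 3.1(1) and reverse the answer. For the second claim, apply Theorem 3.1(2) with the query $\exists x\,U(x)$ for a fresh predicate $U$. ∎

## 4 Conclusions

For constant-free guarded ontologies with conditionals of width $w\ge2$, reasoning about proportions is possible up to any factor above $\binom w{\lfloor w/2\rfloor}$, and up to no smaller factor. The constant has the same origin in both proofs: it is the largest number of incomparable parts of a tuple. The algorithm may count a tuple once for each such part. The reduction shows that no algorithm can determine whether this repeated counting is avoidable.

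Several questions remain. We have not settled the tolerance $\lambda=\binom w{\lfloor w/2\rfloor}$ itself, nor the complexity above it. Our reduction uses an unbounded number of variables in its rules, so the threshold may be lower when that number is fixed. Conditionals that count unguarded tuples are also outside the scope of our algorithm.
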